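\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Inference for a Precision Matrix with a Known Graph\\ When Degrees Exceed the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ Gaussian observations whose precision matrix has a known pattern of zeros. Le and Zhong (2021) proved asymptotic normality for linear combinations of a column with $o(\sqrt n)$ non-zero entries, under eigenvalue and norm bounds. We show that an explicit unbiased estimator is asymptotically normal as soon as $n-t\to\infty$. The width $t$ is at most the number of non-zero entries in the column, and at most the treewidth of the graph plus one. No further condition on degrees, dimension or eigenvalues is needed. For a single entry, let $\kappa$ be the number of disjoint indirect paths between its two nodes. If $t=o(n)$ and $\kappa=o(n^2)$, the minimax relative squared error is $\{1+o(1)\}(1/n+\kappa/n^2)$. On every graph, the classical risk $1/n$ is attainable if and only if $\kappa=o(n)$. Under bounded eigenvalues, normality extends to all planar graphs and all graphs excluding a fixed minor, with degrees of any polynomial order.
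\end{abstract}

\section{Introduction}

The entries of a precision matrix measure conditional dependence, and confidence intervals for them are a basic tool in the analysis of networks. Suppose that $p$ variables are observed $n$ times and that each column of the precision matrix has at most $s_0$ non-zero entries. When the positions of these entries are unknown, Ren et al. (2015) obtained asymptotically normal estimators for $s_0=o(\sqrt n/\log p)$; see also Jankov\'a and van de Geer (2015).

Le and Zhong (2021) studied the case where the graph is known. They estimate a column by inverting the sample covariance matrix of a node and its neighbors. Assuming $s_0=o(\sqrt n)$, bounded eigenvalues and bounded matrix $L_1$ norms, they obtain the entrywise rate $\sqrt{\log p/n}$ (their Theorem 3) and asymptotic normality of linear combinations of a column (their Theorem 4). Inverse Wishart theory (Muirhead, 1982) allows a rescaled version of their estimator to handle neighborhoods of size almost $n$. For non-Gaussian data, the debiasing method of Chang and Kuchibhotla (2026), applied to a neighborhood, requires $s_0\log^2 n=o(n)$. All of these results need the neighborhood to be smaller than the sample. They do not apply to a hub that is linked to more than $n$ variables.

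This paper removes that restriction in the Gaussian model and identifies two graph parameters that take the place of the degree. The first is a width $t$, which never exceeds $s_0$ and is at most two on any tree. We prove a studentized central limit theorem under the single condition $n-t\to\infty$. The second is the connectivity $\kappa$ of an entry. When $t=o(n)$, it determines the minimax risk together with its constant, and consistent estimation is possible exactly when $\kappa=o(n^2)$. The lower bound holds for every graph. To our knowledge, neither the limit theorem nor the risk formula was previously available.

Several ingredients come from earlier work. Our estimator applies the clique and separator formula for decomposable models (Lauritzen, 1996), in the unbiased form of Wiesel et al. (2010), to a carefully chosen marginal distribution. Conditioning on small separators was used for graph selection by Castelo and Roverato (2006) and Anandkumar et al. (2012). The choice of the marginal uses closure constructions from graph algorithms (Fomin et al., 2012; Drange et al., 2016), and the truncated regressions in Theorem \ref{minor} are an approximation in the sense of Vecchia (1988). Rates of the form $1/n+s/n^2$ are familiar from variance estimation in regression with $s$ covariates of known covariance (Dicker, 2014).

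Section 2 defines the estimator. Section 3 gives its risk and limiting distribution, Section 4 works through examples, and Section 5 concludes. Technical lemmas and the remaining proofs are in the Appendix.

\section{Estimators based on a list of nodes}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the largest absolute column sum. Unless stated otherwise, $C$ and $c$ are positive universal constants whose values may change. In asymptotic statements every object may depend on $n$.

Let $G$ be a known graph on $V=\{1,\dots,p\}$. An entry $(i,j)$ is \emph{free} if $i=j$ or $ij$ is an edge. Let $\mathcal P(G)$ be the set of all positive definite matrices that vanish outside the free entries. We observe $n$ independent copies of $X\sim N(\mu,\Sigma)$, where $\mu$ is unknown and $\Omega=\Sigma^{-1}=(\omega_{ij})\in\mathcal P(G)$. The column $w_i=\Omega e_i$ has $s_i$ free entries, and $s_0=\max_i s_i$. Let $W$ be $n-1$ times the sample covariance matrix.

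For a $p\times p$ matrix $\Gamma$ and $B\subseteq V$, let $\Gamma_B^{-1}$ be the inverse of the $B\times B$ submatrix, padded with zeros to size $p\times p$. Put $\Gamma_\emptyset^{-1}=0$. Our target is
$$\theta=\tr(M\Omega),$$
where $M\ne0$ is a given symmetric matrix supported on free entries. Define $h(B)=2\tr\{(M\Sigma_B^{-1})^2\}$. If $m$ is supported on $i$ and its neighbors, the choice $M=(me_i^T+e_im^T)/2$ gives
\begin{equation}\label{column}
\theta=m^Tw_i,\qquad h(V)=\omega_{ii}\,m^T\Omega m+(m^Tw_i)^2 .
\end{equation}
If $B\subseteq B'$ and the $B'\times B'$ submatrix of $\Gamma$ is positive definite, block inversion gives
\begin{equation}\label{mono}
0\preceq\Gamma_B^{-1}\preceq\Gamma_{B'}^{-1},\qquad\text{and hence}\qquad
\tr\{(M\Gamma_B^{-1})^2\}\le\tr\{(M\Gamma_{B'}^{-1})^2\}.
\end{equation}

A \emph{detour} for a free entry $(i,j)$ is a path in $G-\{i,j\}$ from a neighbor of $i$ to a neighbor of $j$. It may consist of one node. The \emph{connectivity} $\kappa_{ij}$ is the largest number of node-disjoint detours. By Menger's theorem, it is also the smallest size of a set that meets every detour. In particular, $\kappa_{ii}=s_i-1$.

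A \emph{list} is a sequence $x_1,\dots,x_K$ of distinct nodes. Write $A_k=\{x_1,\dots,x_k\}$ and $A=A_K$. The list \emph{covers} $(i,j)$ if $A$ contains $i$ and $j$ and meets every detour for $(i,j)$. It covers $M$ if it covers every non-zero entry of $M$. Define
\begin{equation}\label{parents}
P_k=\{y\in A_{k-1}:\ \text{some path from $x_k$ to $y$ has no interior node in }A_{k-1}\}
\end{equation}
and $B_k=P_k\cup\{x_k\}$. The \emph{width} of the list is $t=\max_k|B_k|$.

Let $t_{ij}$ be the smallest width of a list covering $(i,j)$. We may list a neighborhood, or $i$ and $j$ together with a smallest set meeting all detours, or all of $V$ in a reversed optimal elimination order. Thus, with $\mathrm{tw}(G)$ the treewidth,
\begin{equation}\label{tbound}
t_{ij}\le\min\{s_i,\ s_j,\ \kappa_{ij}+2,\ \mathrm{tw}(G)+1\}.
\end{equation}
A list covering $(i,i)$ covers the whole $i$-th column, and a list of all nodes covers every $M$.

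\begin{lemma}\label{identity}
Every list has the following properties.
\begin{itemize}
\item[(a)] Given $X_{P_k}$, the variable $X_{x_k}$ is independent of $X_{A_{k-1}\setminus P_k}$.
\item[(b)] If $x_l$ is the last member of $P_k$, then $P_k\subseteq B_l$.
\item[(c)] $\Sigma_A^{-1}=\sum_{k=1}^K(\Sigma_{B_k}^{-1}-\Sigma_{P_k}^{-1})$, and this matrix agrees with $\Omega$ at every covered entry.
\end{itemize}
\end{lemma}

\pf The first node of $A_{k-1}$ on any path from $x_k$ lies in $P_k$, so (a) follows from the global Markov property. Two members of $P_k$ are joined through $x_k$ by a walk with no interior node in $A_{k-1}$, which gives (b).

Let $a_k^T(X-\mu)$ be the standardized residual of $X_{x_k}$ regressed on $X_{P_k}$. By (a), it is also the standardized residual given $X_{A_{k-1}}$. Block inversion yields
\begin{equation}\label{rankone}
\Sigma_{B_k}^{-1}-\Sigma_{P_k}^{-1}=a_ka_k^T=\Sigma_{A_k}^{-1}-\Sigma_{A_{k-1}}^{-1},
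\end{equation}
and the sum telescopes. Finally, the $A\times A$ block of $\Sigma_A^{-1}$ is $\Omega_{AA}-\sum_O\Omega_{AO}(\Omega_{OO})^{-1}\Omega_{OA}$, where $O$ runs over the components of $G-A$. If $(i,j)$ is covered, no component is adjacent to both $i$ and $j$. \done

Given a list covering $M$, put $f_k=n-|B_k|$. The estimator and its variance estimator are
\begin{align}
\hat\theta&=\sum_{k=1}^K\big[(f_k-2)\tr(MW_{B_k}^{-1})-(f_k-1)\tr(MW_{P_k}^{-1})\big],\label{est}\\
\hat\sigma^2&=2\sum_{k=1}^K\big[(f_k-2)\tr\{(MW_{B_k}^{-1})^2\}-(f_k-1)\tr\{(MW_{P_k}^{-1})^2\}\big].\label{varest}
\end{align}
Set $\hat\sigma=|\hat\sigma^2|^{1/2}$ and $\sigma^2=\Var(\hat\theta)$. Only matrices of order at most $t$ are inverted, so $K$ may be much larger than $n$.

Each listed node can add a term of order $n^{-2}$ to the variance. A good list must therefore be short as well as narrow. The next lemma, proved in the Appendix, achieves both.

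\begin{lemma}\label{short}
If $t_{ij}<n$, some list covering $(i,j)$ satisfies
$$t\le4\sqrt{nt_{ij}},\qquad K\le(\kappa_{ij}+2)\big(1+2\sqrt{t_{ij}/n}\big).$$
\end{lemma}

We denote by $\hat\omega_{ij}$ the estimator (\ref{est}) for this list and $M=(e_ie_j^T+e_je_i^T)/2$.

\section{Main results}

We first determine the minimax risk of a free entry,
$$R_{ij}=\inf_{\tilde\omega}\ \sup_{\mu,\ \Omega\in\mathcal P(G)}\frac{\E(\tilde\omega-\omega_{ij})^2}{\omega_{ii}\omega_{jj}+\omega_{ij}^2}.$$
The denominator is the asymptotic variance of the corresponding entry of the inverse sample covariance matrix in fixed dimension.

\begin{theorem}\label{risk}
Consider any sequence of graphs and free entries.
\begin{itemize}
\item[(a)] If $t_{ij}=o(n)$ and $\kappa_{ij}=o(n^2)$, then
$$R_{ij}=\{1+o(1)\}\Big(\frac1n+\frac{\kappa_{ij}}{n^2}\Big),$$
and $\hat\omega_{ij}$ attains this risk. The lower bound holds without the condition on $t_{ij}$.
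\item[(b)] If $R_{ij}\to0$, then $\kappa_{ij}=o(n^2)$.
\item[(c)] $nR_{ij}\to1$ if and only if $\kappa_{ij}=o(n)$.
\end{itemize}
\end{theorem}

\pf By Lemma \ref{mart} in the Appendix, $\hat\omega_{ij}$ is unbiased. Lemmas \ref{short} and \ref{size}(a), with $h(A)\le h(V)=\omega_{ii}\omega_{jj}+\omega_{ij}^2$, give the upper bound in (a). Letting $T\to\infty$ in Lemma \ref{lower} gives
\begin{equation}\label{lb}
R_{ij}\ge\{1-o(1)\}(1/n+\kappa/n^2)\qquad\text{for all integers } 0\le\kappa\le\kappa_{ij}\text{ with }\kappa=o(n^2).
\end{equation}
This completes (a). Suppose that $R_{ij}\to0$ while $\kappa_{ij}\ge\epsilon n^2$ along a subsequence. Then (\ref{lb}) with $\kappa=\lfloor2n^2R_{ij}\rfloor$ gives $R_{ij}\ge\{2-o(1)\}R_{ij}>0$, a contradiction. This proves (b).

If $\kappa_{ij}=o(n)$, then (a) applies by (\ref{tbound}). If $\kappa_{ij}\ge\epsilon n$ along a subsequence, then (\ref{lb}) gives $\liminf nR_{ij}\ge1+\epsilon$ along it. This proves (c). \done

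The same accuracy holds for all entries at once, up to the usual logarithm.

\begin{theorem}\label{uniform}
Suppose that $p\ge2$ and $\max t_{ij}+\log p\le cn$. With probability at least $1-3/p$, all free entries satisfy
$$|\hat\omega_{ij}-\omega_{ij}|\le C\sqrt{\omega_{ii}\omega_{jj}\Big(\frac1n+\frac{\kappa_{ij}}{n^2}\Big)\log p}.$$
\end{theorem}

\pf The lists of Lemma \ref{short} have $t\le4\sqrt c\,n$, $K\le\min\{p,3(\kappa_{ij}+2)\}$ and $h(A)\le2\omega_{ii}\omega_{jj}$. Apply Lemma \ref{size}(b) with $y=3\log p$ and take a union bound. \done

\noindent\textit{Remark 1.} The tail bound also sharpens the $L_1$ rate $s_0\sqrt{\log p/n}$ in Theorem 2 of Le and Zhong (2021). Estimate each column with the list formed by its node and neighbors. Apply Lemma \ref{size}(b) with $y=s_0+2\log p$ to the at most $p2^{s_0}$ sign vectors $m$ in (\ref{column}). If $s_0+\log p\le cn$, then $\|\hat\Omega-\Omega\|_1\le C\|\Omega\|\sqrt{s_0(s_0+\log p)/n}$ with probability at least $1-3/p$. Thus the earlier rate is not optimal for a known graph when $s_0\to\infty$.
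\medskip

We now turn to the limiting distribution.

\begin{theorem}\label{clt}
Let $G$ be any graph and $\Omega\in\mathcal P(G)$. Take any list that covers $M$ and has width $t\le n-C$. Then $\E\hat\theta=\theta$ and $\E\hat\sigma^2=\sigma^2>0$, and for all real $z$,
$$\Big|\E e^{\ii z(\hat\theta-\theta)/\sigma}-e^{-z^2/2}\Big|\le\frac{C(z^2+|z|^3)}{\sqrt{n-t}},\qquad
\E\Big|\frac{\hat\sigma^2}{\sigma^2}-1\Big|\le\frac{C}{\sqrt{n-t}}.$$
Consequently, if $n-t\to\infty$, then
$$(\hat\theta-\theta)/\hat\sigma\stackrel{d}{\to}N(0,1).$$
With a list of smallest width, this applies to every $m^Tw_i$ when $n-t_{ii}\to\infty$, and to every $\tr(M\Omega)$ when $n-\mathrm{tw}(G)\to\infty$.
\end{theorem}

\pf Put $\psi(B)=\E\,\tr\{(MW_B^{-1})^2\}$. Lemma \ref{mart} gives unbiasedness and writes $\hat\theta-\theta$ as a sum of martingale differences $D_k$ with
$$\psi(B_k)\le\psi(P_k)+C\,\E D_k^2/(n-t).$$
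By Lemma \ref{identity}(b) and (\ref{mono}), either $P_k$ is empty or $\psi(P_k)\le\psi(B_l)$ for some $l<k$. Induction on $k$ gives
$$\psi(P_k)\le\psi(B_k)\le\frac{C}{n-t}\sum_{l\le k}\E D_l^2\le\frac{C\sigma^2}{n-t}.$$
Each non-zero entry of $M$ lies in some $B_k\times B_k$, so some $\psi(B_k)$ is positive and $\sigma>0$. The quantity $\eta$ in Lemma \ref{normal} is therefore at most $C/(n-t)$, and that lemma gives both bounds. \done

\noindent\textit{Remark 2.} Theorem \ref{clt} contains Theorem 4 of Le and Zhong (2021). Join all neighbors of $i$ to one another, which only enlarges the model, and list $i$ and its neighbors. Then (\ref{est}) telescopes to their estimator multiplied by $(n-s_i-2)/(n-1)$, and $h(A)$ is their asymptotic variance. For $s_i=o(n)$, (\ref{varest}) equals $\{1+o_P(1)\}h(A)/n$. Since $\theta^2\le h(A)$, the multiplier is negligible when $s_i=o(\sqrt n)$.
\medskip

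Planar graphs can have large treewidth. For such graphs we use the eigenvalue condition of Le and Zhong (2021), under which long paths can be ignored.
\begin{itemize}
\item[(C1)] All eigenvalues of $\Sigma$ lie in $[C_0,C_0^{-1}]$ for a fixed $C_0\in(0,1)$.
\end{itemize}

\begin{theorem}\label{minor}
Assume (C1). Suppose that $G$ does not have the complete graph on $\ell$ nodes as a minor, for a fixed $\ell\ge4$, and that $s_i\le n^{O(1)}$. There are a list and sets $P_k\subseteq A_{k-1}$, depending only on $G$, $i$, $\ell$ and $n$, with the following property. For every $m\neq0$ as in (\ref{column}), the statistics (\ref{est}) and (\ref{varest}) formed from these sets satisfy
$$\frac{\hat\theta-m^Tw_i}{\hat\sigma}\stackrel{d}{\to}N(0,1),\qquad
\hat\sigma^2\le\{1+o_P(1)\}\,h(V)\Big(\frac1n+\frac{s_i}{n^2}\Big).$$
\end{theorem}

The proof is in the Appendix. For $m=e_i$ and $s_i=o(n^2)$, the last assertion of Lemma \ref{lower} shows that this variance cannot be reduced uniformly over (C1).

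\section{Examples}

\subsection{Graphs with hubs}

On a tree, every edge has $\kappa_{ij}=0$ and risk asymptotic to $1/n$, however large the degrees of its two nodes. A diagonal entry has $t_{ii}\le2$. It can be estimated at the rate $n^{-1/2}$ if and only if $s_i=O(n)$, and consistently if and only if $s_i=o(n^2)$. The interval $\hat\theta\pm1.96\hat\sigma$ has asymptotic coverage $0.95$ in every case.

Next, take a band graph in which nodes at distance at most $b$ are adjacent, and add $q$ hubs joined to all other nodes. Listing the hubs first gives width at most $b+q+1$. Theorem \ref{clt} applies to every linear functional when $n-b-q\to\infty$, although $s_0=p$ and $p$ is unrestricted. If $b+q=o(n)$ and $p=o(n^2)$, an entry joining two hubs has risk asymptotic to $1/n+p/n^2$.

Planar graphs have treewidth $O(\sqrt p)$. Hence Theorem \ref{risk}(a) gives the risk of every free entry of every planar graph with $p=o(n^2)$. For larger planar graphs, Theorem \ref{minor} applies with $\ell=5$.

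\subsection{Complete graphs}

On the complete graph $t_{ii}=p$. The estimator (\ref{est}) of $\omega_{ii}$ is the minimum variance unbiased estimator and has the law of $\omega_{ii}(n-p-2)/\chi^2_{n-p}$. It is asymptotically normal only if $n-p\to\infty$. The width condition in Theorem \ref{clt} therefore cannot be weakened.

\section{Conclusion}

With a known graph, inference on a precision matrix does not require neighborhoods smaller than the sample. A width condition suffices for asymptotic normality, and when the width is $o(n)$ each disjoint detour adds asymptotically $n^{-2}$ to the minimax risk of an entry.

Some questions remain. We do not determine the risk when $t_{ij}$ is of order $n$ or larger, as for a hub attached to a large expander. The lower bound for long detours uses ill-conditioned matrices, so the off-diagonal risk under (C1) may be smaller. The proofs also rely on normality of the observations.

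\appendix
\section*{APPENDIX}

Lemmas \ref{mart}--\ref{normal} apply to any list with any sets $P_k\subseteq A_{k-1}$ that satisfy Lemma \ref{identity}(a), and to the target $\theta=\tr(M\Sigma_A^{-1})$. This generality is needed for Theorem \ref{minor}. We assume in these lemmas that $n-t\ge40$.

We may write $W=Z^TZ$, where $Z$ has $n-1$ independent $N(0,\Sigma)$ rows. Let $\mathcal F_k$ be generated by the columns of $Z$ in $A_k$, and write $\E_k$ for conditional expectation given $\mathcal F_k$. Choose a $p\times|P_k|$ matrix $Q_k$ with $Q_kQ_k^T=\Sigma_{P_k}^{-1}$. Then $Y_k=Q_k^TWQ_k$ is a standard Wishart matrix with $n-1$ degrees of freedom. The matrix $\hat Q_k=Q_kY_k^{-1/2}$ satisfies $\hat Q_k\hat Q_k^T=W_{P_k}^{-1}$. With $a_k$ as in (\ref{rankone}), define the $\mathcal F_{k-1}$-measurable quantities
$$b_k=\hat Q_k^TMa_k,\qquad L_k=\hat Q_k^TM\hat Q_k,\qquad \alpha_k=a_k^TMa_k+\tr L_k,$$
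$$v_k=2\alpha_k^2/f_k+4\|b_k\|^2+2\|L_k\|_F^2 .$$
Note that $\|L_k\|_F^2=\tr\{(MW_{P_k}^{-1})^2\}$, so that $\psi(P_k)=\E\|L_k\|_F^2$.

\begin{lemma}\label{mart}
There are $\mathcal F_k$-measurable variables $\zeta_k\sim N(0,I_{|P_k|})$ and $\xi_k\sim\chi^2_{f_k}$, independent of each other and of $\mathcal F_{k-1}$, with the following property. Put
$$U_k=(f_k-2)/\xi_k,\qquad H_k=2b_k^T\zeta_k+\zeta_k^TL_k\zeta_k-\tr L_k .$$
Then $\hat\theta-\theta=\sum_kD_k$ and $\hat\sigma^2=\sum_k\hat v_k$, where
$$D_k=(U_k-1)\alpha_k+U_kH_k,\qquad
\hat v_k=\frac{2U_k^2(\alpha_k+H_k)^2}{f_k-2}+4U_k\|b_k+L_k\zeta_k\|^2-2\|L_k\|_F^2 .$$
Moreover, $\E_{k-1}D_k=0$,
\begin{equation}\label{condvar}
v_k\le\E_{k-1}D_k^2=\E_{k-1}\hat v_k\le\frac{f_k}{f_k-4}\,v_k,
\end{equation}
and $\psi(B_k)-\psi(P_k)\le C\,\E D_k^2/(n-t)$.
\end{lemma}

\pf The vector $Za_k$ is standard normal and independent of $\mathcal F_{k-1}$. The matrix $Z\hat Q_k$ is $\mathcal F_{k-1}$-measurable and has orthonormal columns. Hence $\zeta_k=-(Z\hat Q_k)^TZa_k$ and $\xi_k=\|Za_k\|^2-\|\zeta_k\|^2$ have the stated laws.

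We drop the index $k$. The least squares residual of $Za$ on the columns in $P$ is $Z\hat a$, where $\hat a=a+\hat Q\zeta$. Its squared length is $\xi$, so
$$W_B^{-1}=W_P^{-1}+\hat a\hat a^T/\xi,\qquad \hat a^TM\hat a=\alpha+H,\qquad \hat Q^TM\hat a=b+L\zeta .$$
The $k$-th term of (\ref{est}) is thus $U(\alpha+H)-\tr L=a^TMa+D$, and $\theta=\sum_ka_k^TMa_k$ by (\ref{rankone}). Also
\begin{equation}\label{increment}
\tr\{(MW_B^{-1})^2\}-\|L\|_F^2=(\alpha+H)^2/\xi^2+2\|b+L\zeta\|^2/\xi ,
\end{equation}
which gives the formula for $\hat v$.

We have $\E U=1$, $\E U^2=(f-2)/(f-4)$, $\E_{k-1}H=0$ and $\E_{k-1}H^2=4\|b\|^2+2\|L\|_F^2$. Therefore $\E_{k-1}D=0$, and both $D^2$ and $\hat v$ have conditional mean
$$\frac{2\alpha^2}{f-4}+\frac{f-2}{f-4}\,\E_{k-1}H^2 .$$
This proves (\ref{condvar}). The right side of (\ref{increment}) has conditional mean at most $Cv/f$, and $f\ge n-t$, which gives the last assertion. \done

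\begin{lemma}\label{size}
Let $\bar\sigma^2=h(A)(1/n+K/n^2)$.
\begin{itemize}
\item[(a)] If $t\le n/2$, then $\sigma^2\le(1+C\sqrt{t/n})\bar\sigma^2$ and $\psi(P_k)\le Ch(A)/n^2$.
\item[(b)] If $y\ge1$ and $t+\log K+y\le cn$, then $P(|\hat\theta-\theta|>C\bar\sigma\sqrt y)\le3e^{-y}$.
\end{itemize}
\end{lemma}

\pf Put $g_k=\{h(B_k)-h(P_k)\}/n+h(P_k)/n^2$. By (\ref{mono}) and (\ref{rankone}),
$$h(B_k)-h(P_k)=2(a_k^TMa_k)^2+4\|Q_k^TMa_k\|^2\le h(A_k)-h(A_{k-1})$$
and $h(P_k)=2\|Q_k^TMQ_k\|_F^2\le h(A)$. Hence $\sum_kg_k\le\bar\sigma^2$.

(a) For symmetric $\Gamma$, the inverse Wishart moments (von Rosen, 1988) are
$$\E Y_k^{-1}=\frac{I}{f_k-1},\qquad
\E\,\tr\{(\Gamma Y_k^{-1})^2\}=\frac{(f_k-1)\|\Gamma\|_F^2+(\tr\,\Gamma)^2}{f_k(f_k-1)(f_k-3)} .$$
Since $(\tr\,\Gamma)^2\le t\|\Gamma\|_F^2$, they give
$$\E\|b_k\|^2\le(1+Ct/n)\|Q_k^TMa_k\|^2/n,\qquad 2\psi(P_k)\le(1+Ct/n)h(P_k)/n^2 .$$
For $\epsilon>0$ we also have $\alpha_k^2\le(1+\epsilon)(a_k^TMa_k)^2+(1+1/\epsilon)t\|L_k\|_F^2$. Taking $\epsilon=\sqrt{t/n}$ yields $\E v_k\le(1+C\sqrt{t/n})g_k$. Now use (\ref{condvar}).

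(b) Let $J_k$ be the indicator of $Y_k\succeq(n/2)I$, and let $\bar U_k=\min(U_k,2)$. Gaussian singular value and chi-square tail bounds (Davidson and Szarek, 2001) give $P(J_k=0)+P(U_k>2)\le e^{-c_1n}$ and $|\E\bar U_k-1|\le e^{-c_1n}$ for a universal $c_1>0$. On $\{J_k=1\}$,
$$v_k\le Cg_k,\qquad \alpha_k^2\le Cng_k,\qquad \|L_k\|\le C\bar\sigma/\sqrt n .$$
Put $\bar D_k=J_k\{(\bar U_k-\E\bar U_k)\alpha_k+\bar U_kH_k\}$. Outside an event of probability $Ke^{-c_1n}\le e^{-y}$,
$$\Big|\hat\theta-\theta-\sum_k\bar D_k\Big|\le Ce^{-c_1n}\sqrt{nK}\,\bar\sigma\le\bar\sigma .$$
Given $\mathcal F_{k-1}$ and $U_k$, the term $J_k\bar U_kH_k$ is a centered Gaussian polynomial of degree two. Its log moment generating function is at most $C\lambda^2g_k$ for $|\lambda|\le c_2\sqrt n/\bar\sigma$, with $c_2>0$ universal. The variable $\bar U_k$ is a $C/\sqrt n$-Lipschitz function of a standard normal vector, so it is sub-Gaussian with variance proxy $C/n$. Thus $\E_{k-1}e^{\lambda\bar D_k}\le e^{C\lambda^2g_k}$ in the same range. Iterate over $k$ and apply Markov's inequality with $\lambda=\pm\sqrt y/\bar\sigma$. \done

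\begin{lemma}\label{conc}
For $\phi=v_k$ and for $\phi=\|L_k\|_F^2$, we have $\Var(\phi)\le C(\E\phi)^2/f_k$.
\end{lemma}

\pf We drop the index $k$. If $P$ is empty, then $\phi$ is constant. Otherwise $\phi$ is a square integrable function of $Y$, whose density is proportional to $e^{-\Psi}$ with $\Psi(Y)=\tr Y/2-(f-1)\log\det Y/2$. The inequality of Brascamp and Lieb (1976) states that $\Var(\phi)\le\E\langle\nabla\phi,(\nabla^2\Psi)^{-1}\nabla\phi\rangle$ for strictly convex $\Psi$.

Consider a direction $Y^{1/2}\Delta Y^{1/2}$ with $\Delta$ symmetric and $\|\Delta\|_F=1$. The second derivative of $\Psi$ in this direction is $(f-1)/2$. The first derivatives of $\alpha$, $\|b\|^2$ and $\|L\|_F^2$ are $-\tr(L\Delta)$, $-b^T\Delta b$ and $-2\tr(L^2\Delta)$. Since $4|\alpha|\|L\|_F/f\le v$, the derivative of either choice of $\phi$ is at most $3\phi$ in absolute value. Hence $\Var(\phi)\le18\,\E\phi^2/(f-1)$. As $f\ge40$, rearranging proves the lemma. \done

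\begin{lemma}\label{normal}
Suppose that $\sigma>0$ and put $\eta=1/(n-t)+\max_k\psi(P_k)/\sigma^2$. Then
$$\big|\E e^{\ii z(\hat\theta-\theta)/\sigma}-e^{-z^2/2}\big|\le C(z^2+|z|^3)\sqrt\eta,\qquad \E|\hat\sigma^2/\sigma^2-1|\le C\sqrt\eta .$$
\end{lemma}

\pf Rescale $M$ so that $\sigma=1$. By (\ref{condvar}), $1-4/(n-t)\le\sum_k\E v_k\le1$. A single $D_k$ may dominate the sum, so we compare each difference with a normal variable. Fix $k$, drop it from the notation, and put $D^0=-\alpha(\xi-f)/f+H$. The variable
$$U-1+\frac{\xi-f}{f}=-\frac2\xi+\frac{(\xi-f)^2}{f\xi}$$
has second moment at most $C/f^2$. Hence $\E_{k-1}(D-D^0)^2\le Cv/f$. Both $D$ and $D^0$ are conditionally centered, and the derivative of $e^{\ii x}-1-\ii x$ is bounded by $|x|$. It follows that
\begin{equation}\label{swap}
|\E_{k-1}e^{\ii zD}-\E_{k-1}e^{\ii zD^0}|\le Cz^2v/\sqrt f .
\end{equation}

Given $\mathcal F_{k-1}$, we can represent $D^0$ as $\sum_r\{\gamma_r\varepsilon_r+\lambda_r(\varepsilon_r^2-1)\}$ with independent standard normal $\varepsilon_r$. Its variance is $v$, and $\max_r\lambda_r^2\le\beta^2$, where $\beta^2=v/f+\|L\|_F^2$. As in Stein's method, put $\tau=\sum_r(\gamma_r+\lambda_r\varepsilon_r)(\gamma_r+2\lambda_r\varepsilon_r)$. It has mean $v$ and variance $\sum_r(9\gamma_r^2\lambda_r^2+8\lambda_r^4)\le9\beta^2v$. For $\varphi(z)=\E_{k-1}e^{\ii zD^0}$, Gaussian integration by parts gives
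$$|\varphi'(z)+zv\varphi(z)|=\big|z\,\E_{k-1}\{(\tau-v)(e^{\ii zD^0}-1)\}\big|\le3z^2\beta v .$$
Integrating yields $|\varphi(z)-e^{-z^2v/2}|\le|z|^3\beta v$.

Since $\E\beta^2\le\eta$, Lemma \ref{conc} gives $\E(\beta v)\le C\sqrt\eta\,\E v$ and $\E|v-\E v|\le C\sqrt\eta\,\E v$. Together with (\ref{swap}), this shows that
$$\E\big|\E_{k-1}e^{\ii zD_k}-e^{-z^2\E v_k/2}\big|\le C(z^2+|z|^3)\sqrt\eta\ \E v_k .$$
Replace the factors $e^{\ii zD_k}$ by the constants $e^{-z^2\E v_k/2}$ one at a time, starting from $k=K$. Summing the errors proves the first bound.

For the second, put $N_k=4(\|b_k+L_k\zeta_k\|^2-\|b_k\|^2-\|L_k\|_F^2)$. Then
$$\hat v-v-N=\frac{2U^2(\alpha+H)^2}{f-2}-\frac{2\alpha^2}{f}+4(U-1)\|b+L\zeta\|^2 .$$
Because $\alpha^2\le fv$ and $\E_{k-1}H^2\le v$, we get $\E_{k-1}|\hat v-v-N|\le Cv/\sqrt f$. The $N_k$ are martingale differences with $\E_{k-1}N_k^2\le16\|L_k\|_F^2v_k$. By the Cauchy--Schwarz inequality and Lemma \ref{conc}, $\E N_k^2\le C\psi(P_k)\E v_k$, so $\E(\sum_kN_k)^2\le C\eta$. Finally, $\sum_k\E|v_k-\E v_k|\le C\sqrt\eta$. Combining these three estimates proves the second bound. \done

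\begin{lemma}\label{lower}
Let $0\le\kappa\le\kappa_{ij}$ be integers with $\kappa=o(n^2)$, and put $\delta^2=1/n+\kappa/n^2$. For every fixed $T>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde\omega}\ \sup_{\Omega\in\mathcal P(G)}\E\min\Big\{4T^2,\ \frac{(\tilde\omega-\omega_{ij})^2}{\delta^2(\omega_{ii}\omega_{jj}+\omega_{ij}^2)}\Big\}\ge\frac1{1+2\pi^2/T^2},$$
even if $\mu=0$ is known. For $i=j$, the supremum may be restricted to matrices satisfying (C1).
\end{lemma}

\pf Fix $\kappa$ disjoint detours. First suppose that they are single nodes $y_1,\dots,y_\kappa$, which can always be arranged if $i=j$. Let $F=\{i,j\}$, and let $\Delta$ be the $F\times F$ matrix with ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Put $\nu=2/\tr(\Delta^2)$, which is $2$ if $i=j$ and $1$ otherwise.

Draw $u$ from the density $T^{-1}\cos^2\{\pi u/(2T)\}$ on $[-T,T]$. Given $u$, draw independent vectors
$$\beta_1,\dots,\beta_\kappa\sim N\big(0,(2TI+u\Delta)/(n^2\delta)\big).$$
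Given these parameters, let $X_F$ have precision matrix $I+u\Delta/(n\delta)$, and let $X_{y_r}=\beta_r^TX_F+\varepsilon_r$. The $\varepsilon_r$ and all remaining coordinates are independent standard normal. Since $n\delta\ge\sqrt n$, this defines a prior on $\mathcal P(G)$ for large $n$. Under this prior,
$$\Omega_{FF}=I+\frac{u\Delta}{n\delta}+\sum_r\beta_r\beta_r^T=\Big(1+\frac{2T\kappa}{n^2\delta}\Big)I+u\delta\Delta+O_P\Big(\frac{\sqrt\kappa}{n^2\delta}\Big).$$
Here $\kappa/(n^2\delta)\le\delta\to0$ and $\sqrt\kappa/(n^2\delta)\le1/n=o(\delta)$. So, for a non-random $\omega^0$,
\begin{equation}\label{prior}
\omega_{ij}=\omega^0+u\delta+o_P(\delta),\qquad \omega_{ii}\omega_{jj}+\omega_{ij}^2=\nu+o_P(1).
\end{equation}

Integrate out the $\beta_r$ and consider the Fisher information about $u$. The $n\times|F|$ data matrix $\mathbf X_F$ contributes $\{1+o(1)\}/(\nu n\delta^2)$. Given $\mathbf X_F$, the data columns of $y_1,\dots,y_\kappa$ are independent centered normal vectors with covariance
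$$I_n+\mathbf X_F(2TI+u\Delta)\mathbf X_F^T/(n^2\delta)\succeq I_n .$$
Each of them contributes at most
$$\frac{\E\|\mathbf X_F\Delta\mathbf X_F^T\|_F^2}{2n^4\delta^2}=\frac{1+o(1)}{\nu n^2\delta^2}.$$
The total information is thus at most $\{1+o(1)\}/\nu$, uniformly in $u$. The density of $u$ has information $\pi^2/T^2$. By the van Trees inequality (Gill and Levit, 1995), every estimator $\tilde u$ has Bayes risk
$$\E(\tilde u-u)^2\ge(1/\nu+\pi^2/T^2)^{-1}-o(1).$$
Given $\tilde\omega$, let $\tilde u$ be the point of $[-T,T]$ nearest to $(\tilde\omega-\omega^0)/\delta$. By (\ref{prior}) and bounded convergence, the Bayes risk for the loss in the lemma is at least $\E(\tilde u-u)^2/\nu-o(1)$, uniformly in $\tilde\omega$. This proves the bound for single-node detours. Also $\sum_r\|\beta_r\|^2=O_P(\delta)$, so $\|\Omega-I\|=o_P(1)$. As the loss is bounded, the assertion about (C1) follows.

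For general detours, let the $r$-th one have coordinates $z_{r,1},\dots,z_{r,l_r}$, running from a neighbor of $i$ to a neighbor of $j$. In the quadratic form of the precision matrix above, replace the terms involving $y_r$ by
$$z_{r,1}^2-2\beta_{r,i}\,z_i\,z_{r,1}-2\beta_{r,j}\,z_j\,z_{r,l_r}+\lambda\sum_{l<l_r}(z_{r,l+1}-z_{r,l})^2 ,$$
where $z_i,z_j$ are the coordinates of $i,j$. The new form respects $G$ and has the same $F\times F$ block.

Change variables from $z_{r,l+1}$ to $\sqrt\lambda(z_{r,l+1}-z_{r,l})$. This change does not depend on the parameters. As $\lambda\to\infty$, the form converges to the previous form plus the sum of squares of the new variables. For fixed $n$ and fixed parameters, it is therefore eventually positive definite. The law of the transformed sample converges in total variation to that of the previous model together with independent noise. The loss is bounded, so dominated convergence over the prior transfers the lower bound. \done

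\noindent\textit{Proof of Lemma \ref{short}:} Start with a covering list of width $t_0=t_{ij}$, and put $b=\lceil\sqrt{nt_0}\rceil>t_0$. Build a rooted tree of sets, called bags, as follows. The root is an empty bag. Attach $B_k$ below $B_l$, where $x_l$ is the last member of $P_k$. For each component $O$ of $G-A$ with neighbor set $\partial O$, attach a leaf $O\cup\partial O$ below $B_l$, where $x_l$ is the last member of $\partial O$. Use the root when $P_k$ or $\partial O$ is empty.

Lemma \ref{identity}(b) gives $P_k\subseteq B_l$, and the same argument gives $\partial O\subseteq B_l$. Hence this is a tree decomposition of $G$: each edge lies in a bag, and the bags containing a given node form a subtree. Call the top bag of that subtree the \emph{home} of the node.

Let $S$ be a set of size $\kappa_{ij}$ that meets every detour, and put $S^+=S\cup\{i,j\}$. A detour that meets a component $O$ also meets $A$, so it meets $\partial O$. We could therefore replace $S\cap O$ by $\partial O$, and minimality gives $|S\cap O|\le|\partial O|\le t_0<b$.

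Process the bags from the leaves upward. Mark a bag if its subtree contains the homes of at least $b$ uncharged nodes of $S^+$, and charge those nodes to it. At most $|S^+|/b$ bags are marked. Then mark the lowest common ancestor of each pair of marked bags, which at most doubles their number. No leaf $O\cup\partial O$ is marked, so every marked bag has size at most $t_0$. Each component of the unmarked part of the tree is home to fewer than $b$ nodes of $S^+$. It is adjacent to at most one marked bag above it and, by closure under common ancestors, at most one below it.

Form the new list by writing down the nodes of the marked bags, ancestors first and without repetition, and then the remaining nodes of $S^+$. It contains $S^+$, so it covers $(i,j)$. Its length is at most $|S^+|(1+2t_0/b)$, as required. It remains to bound the sets (\ref{parents}).

Suppose that $x$ is first listed with a marked bag $B$. If $B$ is the first marked bag, all predecessors of $x$ lie in $B$. Otherwise let $B'$ be the nearest marked proper ancestor of $B$. Every marked bag in the branch below $B'$ that contains $B$ is $B$ or a descendant of $B$. Hence $B'$ separates $x$ from all bags listed before $B$, and the set (\ref{parents}) for $x$ lies in $B\cup B'$.

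Suppose instead that $x$ lies in no marked bag. Then all bags containing $x$ lie in one unmarked component. The set (\ref{parents}) for $x$ consists of nodes from the at most two adjacent marked bags and nodes of $S^+$ whose homes are in that component. The width is therefore at most $2t_0+b\le4\sqrt{nt_0}$. \done

\noindent\textit{Proof of Theorem \ref{minor}:} Constants may now depend on $C_0$ and $\ell$. Put $r=\lceil\log^2n\rceil$. Given a linear order on $G-i$, let $\mathcal R(x)$ be the set of nodes $z$ that are least on some path in $G-i$ of length at most $r$ from $x$ to $z$. By the bound of van den Heuvel et al. (2017) on weak coloring numbers of graphs with an excluded minor, the order can be chosen so that $|\mathcal R(x)|\le d$ for all $x$, where $d=Cr^{\ell-1}$.

Let $A'$ start as the set of neighbors of $i$. While some $z\notin A'$ belongs to $\mathcal R(x)$ for at least $rd$ nodes $x\in A'$, add $z$ to $A'$. Counting pairs $(x,z)$ at termination gives $rd(|A'|-s_i+1)\le d|A'|$. List $i$ first and then $A'$ in the chosen order, so that $K\le s_i/(1-1/r)$. For $k\ge2$, let $P_k$ consist of $i$ and those members of (\ref{parents}) that are reached by a path of length at most $r$ with no interior node in $A_{k-1}$.

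Let $y\in P_k\setminus\{i\}$, and let $z$ be the least node of such a path from $x_k$ to $y$. Then $z\in\mathcal R(x_k)\cap\mathcal R(y)$. If $z\in A'$, then $z=y$. If $z\notin A'$, fewer than $rd$ nodes $y\in A'$ have $z\in\mathcal R(y)$. Hence $t\le2+rd^2=o(n)$.

These sets satisfy Lemma \ref{identity}(a) only approximately. We control the error by polynomial approximation of the inverse, as in Demko et al. (1984). Put $O=V\setminus A_k$ and $\rho=1-C_0^2$. On $A_k$, the vector $q^*=\Sigma_{A_k}^{-1}e_{x_k}$ is the column for $x_k$ of
$$\Omega_{A_kA_k}-C_0\sum_{l\ge0}\Omega_{A_kO}(I-C_0\Omega_{OO})^l\,\Omega_{OA_k}.$$
Keeping the terms with $l\le r-2$ gives a vector $q'$ supported on $B_k$ with $\|q'-q^*\|\le C\rho^r$. The vector $q=\Sigma_{B_k}^{-1}e_{x_k}$ satisfies $q-q'=\Sigma_{B_k}^{-1}\Sigma(q^*-q')$, so $\|q-q^*\|\le C\rho^r$. The $x_k$ coordinates of $q$ and $q^*$ are at least $C_0$. Put $\tilde a_k=q/\sqrt{q_{x_k}}$ and $\tilde\Omega=\sum_k\tilde a_k\tilde a_k^T$. The same construction with $q^*$ gives $\Sigma_A^{-1}$, and therefore
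\begin{equation}\label{close}
\|\tilde\Omega-\Sigma_A^{-1}\|_F\le CK\rho^r=o(1/n).
\end{equation}

Consider the normal law on the coordinates in $A$ with the same mean and precision matrix $\tilde\Omega$. By (C1), (\ref{close}) and Pinsker's inequality, the two laws of the sample on $A$ differ by $o(1)$ in total variation. The two targets differ by $o(\|m\|/n)$. Under the new law the variables $\tilde a_k^T(X-\mu)$ are independent standard normal, so Lemma \ref{identity}(a) holds exactly. We apply Lemmas \ref{mart}--\ref{normal} under this law, whose covariance matrix we call $\tilde\Sigma$.

Since $x_1=i$ and $i\in P_k$ for $k\ge2$, the definition of $v_k$, (\ref{mono}) and the formula for $\E Y_k^{-1}$ give
$$\sigma^2\ge\sum_k\E v_k\ge\frac{2}{n\tilde\Sigma_{ii}}\sum_k(e_i^TM\tilde a_k)^2=\frac{2\,e_i^TM\tilde\Omega Me_i}{n\tilde\Sigma_{ii}}\ge\frac{c\|m\|^2}{n}.$$
The last step uses $\|Me_i\|\ge\|m\|/2$. Thus the difference between the targets is $o(\sigma)$. Lemma \ref{size}(a) gives $\psi(P_k)\le C\|m\|^2/n^2$, so $\eta\le C/n$. Lemma \ref{normal} now yields the normal limit and $\hat\sigma/\sigma\to1$ in probability. The bound on $\hat\sigma^2$ follows from Lemma \ref{size}(a), (\ref{close}), (\ref{mono}) and $K\le\{1+o(1)\}s_i$. Both conclusions transfer to the true law by the total variation bound. \done

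\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anandkumar, A., Tan, V. Y. F., Huang, F. and Willsky, A. S. (2012). High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. \emph{J. Mach. Learn. Res.} 13.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22.
\item Castelo, R. and Roverato, A. (2006). A robust procedure for Gaussian graphical model search from microarray data with $p$ larger than $n$. \emph{J. Mach. Learn. Res.} 7.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1.
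\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.
\item Drange, P. G. et al. (2016). Kernelization and sparseness: the case of dominating set. \emph{Proc. STACS}.
\item Fomin, F. V., Lokshtanov, D., Misra, N. and Saurabh, S. (2012). Planar $\mathcal F$-deletion: approximation, kernelization and optimal FPT algorithms. \emph{Proc. FOCS}.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Jankov\'a, J. and van de Geer, S. (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electron. J. Stat.} 9.
\item Lauritzen, S. L. (1996). \emph{Graphical Models}. Oxford University Press.
\item Le, T.-M. and Zhong, P.-S. (2021). High-dimensional precision matrix estimation with a known graphical structure. arXiv preprint.
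\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.
\item van den Heuvel, J., Ossona de Mendez, P., Quiroz, D., Rabinovich, R. and Siebertz, S. (2017). On the generalised colouring numbers of graphs that exclude a fixed minor. \emph{European J. Combin.} 66.
\item Vecchia, A. V. (1988). Estimation and model identification for continuous spatial processes. \emph{J. Roy. Statist. Soc. B} 50.
\item von Rosen, D. (1988). Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.} 15.
\item Wiesel, A., Eldar, Y. C. and Hero, A. O. (2010). Covariance estimation in decomposable Gaussian graphical models. \emph{IEEE Trans. Signal Process.} 58.
\end{list}

\end{document}
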